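# A Short Proof of the Benefit of Sign Descent: Two Tokens and a Riemann Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent is a standard proxy for Adam in the theory of language model training. Yadav, Xie, Wang and Li showed that a softmax unigram model with $d$ Zipf-distributed tokens has complexity $2\log(d)^2$ under the $\ell_\infty$ norm and complexity of order $d$ under the $\ell_2$ norm. These complexities govern the convergence guarantees of sign descent and normalized gradient descent with weight decay. We give a self-contained proof of their theorem in under a page, with no Hessians or eigenvalues. Merging the vocabulary into two tokens yields both smoothness constants from the slope of the logistic function, and a Riemann sum yields the Euclidean norm of the solution. The proof also identifies the $\ell_2$ complexity as $(4+o(1))d$.

## 1. Introduction

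Adam trains language models much faster than gradient descent (GD). Kunstner et al. [8] traced much of this gap to heavy-tailed class imbalance. Token frequencies roughly follow Zipf's law, $p_k\propto 1/k$, and GD learns the many rare tokens slowly.

Yadav et al. [14] turned this observation into a theorem about the softmax unigram model. The guarantee for normalized steepest descent with weight decay depends on a single number, the *complexity* of the loss under the chosen norm. Their main theorem [14, Theorem 3.1] says that this number is $2\log(d)^2$ for the $\ell_\infty$ norm and of order $d$ for the $\ell_2$ norm.

Their proof has two laborious parts. To estimate smoothness, they compute the Hessian, bound it in each norm, and solve an eigenvalue problem and a maximization problem for a $2\times2$ block. To estimate the Euclidean norm of the solution, they write a variance as the difference of two terms of size $\log(d)^2$ and track the cancellation through four integral bounds. We show that both parts can be avoided.

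Our contributions are the following:

1. We prove the theorem from two facts of one-variable calculus. The logistic function has maximal slope $1/4$, and $\log(1/x)$ has variance $1$ on the unit interval.
2. The same proof gives both complexities exactly for every $d\ge2$, and it sharpens the order $d$ to $(4+o(1))d$.

## 2. Background and Preliminaries

**Notations.** Logarithms are natural, $[d]=\{1,\dots,d\}$, and $e_k$ is the $k$-th standard basis vector. The softmax and the logistic function are

$$\sigma(x)_k=\frac{e^{x_k}}{\sum_j e^{x_j}},\qquad \phi(t)=\frac1{1+e^{-t}}.$$

Note that $0<\phi'=\phi(1-\phi)\le\frac14=\phi'(0)$.

For a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, the smoothness $L_{\|\cdot\|}(f)$ is the least $L$ such that $\|\nabla f(x+u)-\nabla f(x)\|_\star\le L\|u\|$ for all $x,u$. Following [14], the complexity of a convex function $f$ is

$$\mathcal C_{\|\cdot\|}(f)=8\,L_{\|\cdot\|}(f)\,R_{\|\cdot\|}(f)^2,\qquad\text{where}\quad R_{\|\cdot\|}(f)=\min_{x_\star\in\arg\min f}\|x_\star\|.$$

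**Steepest Descent.** Normalized steepest descent with weight decay $\lambda$ takes the steps

$$x_t=(1-\lambda\eta_t)x_{t-1}-\eta_t\Delta_t,\qquad \Delta_t\in\arg\max_{\|\Delta\|\le1}\nabla f(x_{t-1})^\top\Delta,\qquad t\ge1.$$

The $\ell_\infty$ norm gives sign descent, and the $\ell_2$ norm gives normalized GD. The following known bound motivates the definition of complexity. The main theorem does not use it, but we include its standard proof in Appendix B.

**Theorem 2.1 (Xie and Li [13])** *Let $f$ be convex and smooth, with minimum value $f^\star$ attained and $R_{\|\cdot\|}(f)>0$. If $x_0=0$, $\lambda=1/R_{\|\cdot\|}(f)$ and $\eta_t=\frac{2}{\lambda(t+1)}$, then for every $T\ge1$,*

$$f(x_T)-f^\star\le\frac{\mathcal C_{\|\cdot\|}(f)}{T+2}.$$

## 3. Softmax Unigram Model

The model of [14] fits one logit to each of $d\ge2$ tokens. The token frequencies form a probability vector $p$ that obeys Zipf's law.

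**Assumption 3.1** *The frequencies are $p_k=k^{-1}/\sum_{j=1}^d j^{-1}$ for $k\in[d]$.*

The loss is

$$f(\theta)=\mathrm{KL}(p\parallel\sigma(\theta))=\log\sum_k e^{\theta_k}-p^\top\theta+\sum_k p_k\log p_k. \tag{1}$$

It is convex, and $\nabla f(\theta)=\sigma(\theta)-p$. As in [14], we compute the two factors of the complexity in turn. The proofs are in Appendix A.

For smoothness, consider any change of the logits. Merge the tokens that gain probability into one token and the remaining tokens into another. The same amount of probability moves as before, but the softmax has become the logistic function.

**Lemma 3.1** *The loss in Equation (1) satisfies*

$$L_{\|\cdot\|_\infty}(f)=1\quad\text{and}\quad L_{\|\cdot\|_2}(f)=\tfrac12.$$

For the minimizers, we write the optimal logits as $\log(d/k)$ instead of $-\log(k)$. They are then samples of the fixed function $\log(1/x)$ on a uniform grid, so no large terms have to cancel.

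**Lemma 3.2** *Let $V_d=\operatorname{Var}_{k\sim\mathrm{Unif}[d]}[\log(k)]$. Then*

$$R_{\|\cdot\|_\infty}(f)=\tfrac12\log(d),\qquad R_{\|\cdot\|_2}(f)^2=d\,V_d,\qquad \lim_{d\to\infty}V_d=1.$$

Multiplying the two factors gives the main theorem.

**Theorem 3.1** *Under Assumption 3.1, for every $d\ge2$,*

$$\mathcal C_{\|\cdot\|_\infty}(f)=2\log(d)^2\quad\text{and}\quad\mathcal C_{\|\cdot\|_2}(f)=4d\,V_d.$$

*In particular, as $d\to\infty$,*

$$\mathcal C_{\|\cdot\|_\infty}(f)=2\log(d)^2\ll(4+o(1))\,d=\mathcal C_{\|\cdot\|_2}(f).$$

This contains [14, Theorem 3.1], where the notation $d\sim\mathcal C_{\|\cdot\|_2}(f)$ stands for equality up to constant factors. Substituting into Theorem 2.1 gives the two convergence guarantees.

**Corollary 3.1** *Start from $\theta_0=0$ and use $\eta_t=\frac2{\lambda(t+1)}$. For every $T\ge1$, sign descent with $\lambda=2/\log(d)$ and normalized GD with $\lambda=1/\sqrt{dV_d}$ satisfy, respectively,*

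$$f(\theta_T)-f^\star\le\frac{2\log(d)^2}{T+2}\quad\text{and}\quad f(\theta_T)-f^\star\le\frac{4dV_d}{T+2}.$$

The corresponding corollary in [14] is printed with half this learning rate, and with $d$ in place of $\mathcal C_{\|\cdot\|_2}(f)$. That literal form does not follow from the two theorems invoked for it there, and we do not claim it. We state the form that does follow, with the learning rate of Theorem 2.1 and Figure 2 of [14].

## 4. Extending to Related Models

The proofs use Zipf's law only to evaluate the range and the variance of the optimal logits. For any positive probability vector $p$, they therefore give

$$\mathcal C_{\|\cdot\|_\infty}(f)=2\Big(\log\frac{\max_k p_k}{\min_k p_k}\Big)^2,\qquad \mathcal C_{\|\cdot\|_2}(f)=4d\operatorname{Var}_{k\sim\mathrm{Unif}[d]}[\log p_k].$$

For $p_k\propto k^{-\alpha}$ with $\alpha>0$, both values in Theorem 3.1 are multiplied by $\alpha^2$. Their ratio is thus the same for every power law.

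Yadav et al. also study the additive logistic model $\tilde f(\theta)=f(\theta_1,\dots,\theta_{d-1},0)$, in which the last logit is fixed. Our argument turns their lower bound on its $\ell_2$ complexity [14, Theorem C.1] into an equality. The proof is in Appendix C.

**Theorem 4.1** *Under Assumption 3.1, for $d\ge3$,*

$$\mathcal C_{\|\cdot\|_\infty}(\tilde f)=8\log(d)^2\quad\text{and}\quad\mathcal C_{\|\cdot\|_2}(\tilde f)=4\sum_{k=1}^{d-1}\log(d/k)^2=(8+o(1))\,d.$$

## 5. Related Works

The closest work is Yadav et al. [14]. The model and the theorem are theirs, as is the choice of the midpoint and the mean as the best shifts in Lemma 3.2. Our Riemann sum replaces their Lemma 3.3. It also bypasses a numerical slip there: the final constant of the lower bound in their Appendix A.3, stated to be positive, is about $-0.11$. Kunstner and Bach [7] derive scaling laws for a Zipfian bigram model with quadratic loss. Benhaim et al. [1] do so for cross-entropy, using a random model of the oscillations of sign descent. These two works study trajectories rather than the complexity above. Theorem 2.1 is the Frank–Wolfe bound [5, 6], carried over to weight decay by Xie and Li [13].

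The constants in Lemma 3.1 are known. The $\ell_\infty$ bound is standard in entropic smoothing [11]. The Euclidean bound $1/2$ follows from Böhning [2], and Nair [10] proves that $1/2$ is the sharp $\ell_q\to\ell_q$ Lipschitz constant of softmax for every $q$. The usual short proof computes the Hessian, reads its quadratic form as a variance, applies Popoviciu's inequality, and transfers the result back to the gradient; see, for example, Luo [9]. We work directly from the definition of smoothness and need none of these four steps.

Our inequality (2) is a linearized form of the sharp comparison between total variation and Hilbert's projective metric due to Cohen and Fausti [3, Theorem 5.1]. Somasundaram et al. [12] apply that comparison to softmax. The device of merging outcomes into two classes is borrowed from the textbook proof of Pinsker's inequality [4]. Our contribution is to combine these elementary ideas into a short proof of the whole theorem. None of the cited results is assumed in that proof.

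## 6. Conclusion and Future Works

The complexity gap in the softmax unigram model has a short explanation. Two tokens determine the smoothness, so it does not depend on $d$. The optimal logits have range $\log(d)$ and variance close to $1$, so their smallest norm is $\frac12\log(d)$ in $\ell_\infty$ and about $\sqrt d$ in $\ell_2$. As in [14], the result compares upper bounds on the error, and it does not give a lower bound for normalized GD. A natural next step is to try the merging argument on softmax models with nontrivial embeddings.

## Appendix A. Proofs for Unigram Model

### A.1. Proof of Lemma 3.1

Fix $x,u\in\mathbb R^d$ and let $w=\nabla f(x+u)-\nabla f(x)=\sigma(x+u)-\sigma(x)$.

**Upper bounds.** We may assume $w\ne0$. The entries of $w$ sum to zero. Hence $S=\{k:w_k>0\}$ and its complement are both nonempty, and $|w_k|$ has the same sum $m$ over each. It follows that $\|w\|_1=2m$ and $\|w\|_2^2\le m^2+m^2$.

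The probability of $S$ under $\sigma(x)$ is $\phi(\log(A/B))$, where $A=\sum_{k\in S}e^{x_k}$ and $B=\sum_{k\notin S}e^{x_k}$. Adding $u$ to $x$ raises this probability by $m$. It multiplies $A$ by at most $e^{\max_k u_k}$ and $B$ by at least $e^{\min_k u_k}$. Since $0<\phi'\le\frac14$,

$$m\le\tfrac14\big(\max_k u_k-\min_k u_k\big). \tag{2}$$

The difference of two entries of $u$ is at most $2\|u\|_\infty$ and at most $\sqrt2\,\|u\|_2$. Therefore $\|w\|_1\le\|u\|_\infty$ and $\|w\|_2\le\frac12\|u\|_2$.

**Lower bounds.** Take $x=M(e_1+e_2)$ and $u=\varepsilon(e_1-e_2)$ with $\varepsilon>0$. As $M\to\infty$, only the first two tokens keep any probability, so

$$w\longrightarrow\frac{\phi(2\varepsilon)-\phi(0)}{\varepsilon}\,u.$$

As $\varepsilon\to0$, the coefficient tends to $2\phi'(0)=\frac12$. Since $\|u\|_1=2\|u\|_\infty$, both upper bounds are sharp. ∎

### A.2. Proof of Lemma 3.2

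Let $a_k=\log(d/k)$. The minimizers of $f$ are the solutions of $\sigma(\theta)=p$, namely $\theta_k=a_k-c$ with $c\in\mathbb R$.

The $a_k$ run from $\log(d)$ down to $0$. The $\ell_\infty$ norm is thus smallest when $c$ is the midpoint, and it then equals $\frac12\log(d)$. The $\ell_2$ norm is smallest when $c$ is the mean of the $a_k$, so

$$\frac{R_{\|\cdot\|_2}(f)^2}{d}=V_d=\frac1d\sum_{k=1}^d a_k^2-\Big(\frac1d\sum_{k=1}^d a_k\Big)^2\longrightarrow\int_0^1\log(1/x)^2\,dx-\Big(\int_0^1\log(1/x)\,dx\Big)^2=2-1=1.$$

The Riemann sums converge despite the singularity at $0$, because every nonnegative, decreasing, integrable $g$ on $(0,1]$ satisfies $\int_{1/d}^1g\le\frac1d\sum_{k=1}^d g(k/d)\le\int_0^1g$. ∎

### A.3. Proof of Theorem 3.1

By the two lemmas, $\mathcal C_{\|\cdot\|_\infty}(f)=8\cdot1\cdot\frac14\log(d)^2$ and $\mathcal C_{\|\cdot\|_2}(f)=8\cdot\frac12\cdot dV_d$, where $V_d\to1$. ∎

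## Appendix B. Proof of Theorem 2.1

This is the standard Frank–Wolfe argument [6, 13]. Write $L$, $R$ and $\mathcal C$ for the smoothness, the minimal norm and the complexity. Let $\gamma_t=\frac2{t+1}$, $s_t=-R\Delta_t$ and $h_t=f(x_t)-f^\star$.

The update reads $x_t=x_{t-1}+\gamma_t(s_t-x_{t-1})$, so all iterates lie in the ball of radius $R$ about the origin. This ball contains a minimizer $x_\star$, and $s_t$ minimizes $\nabla f(x_{t-1})^\top s$ over it. By convexity,

$$\nabla f(x_{t-1})^\top(s_t-x_{t-1})\le\nabla f(x_{t-1})^\top(x_\star-x_{t-1})\le-h_{t-1}.$$

Smoothness and $\|s_t-x_{t-1}\|\le2R$ now give

$$h_t\le(1-\gamma_t)h_{t-1}+\frac L2\gamma_t^2(2R)^2=\frac{t-1}{t+1}h_{t-1}+\frac{\mathcal C}{(t+1)^2}.$$

Thus $h_1\le\mathcal C/4\le\mathcal C/3$. If $t\ge2$ and $h_{t-1}\le\mathcal C/(t+1)$, then $h_t\le\mathcal C\,t/(t+1)^2\le\mathcal C/(t+2)$. ∎

## Appendix C. Proof of Theorem 4.1

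The gradient of $\tilde f$ at $\theta$ is $\nabla f(\theta,0)$ with its last entry deleted, so the upper bounds of Appendix A.1 hold for $\tilde f$. For $d\ge3$, the vectors $x$ and $u$ used for the lower bounds have last entry zero, and so does the limit of $w$. Hence $\tilde f$ has the same two smoothness constants as $f$.

Since $a_d=0$, the unique minimizer of $\tilde f$ is $(a_1,\dots,a_{d-1})$. Its $\ell_\infty$ norm is $\log(d)$. By Appendix A.2, its squared $\ell_2$ norm is $\sum_k a_k^2=(2+o(1))d$. Substituting these values into the definition of complexity gives both formulas. ∎
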